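# Unavoidable implicit regularization of matrix–vector methods for high-dimensional linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many iterations it takes to predict as well as optimally tuned ridge regression. We consider the Gaussian random effects linear model with signal strength $\tau^2$, noise variance $\sigma^2$, $n$ observations, and $p$ Gaussian features whose unknown covariance matrix has trace at most $p$. We admit every randomized method that accesses the design only through one adaptively chosen product with it, and one with its transpose, per iteration. For bounded $\tau^2/\sigma^2$ and $t$ at most a small multiple of $p$, the minimax generalization error after $t$ iterations is of order
$$\min\Big\{\tau^2,\ \frac{\sigma^2p}{n}+\frac{\tau^2p}{t^3}\Big\}.$$
If the covariance eigenvalues are bounded by a sequence $\bar\mu_i$ of regular polynomial decay, the minimax rate is the ridge rate with the optimal penalty $\lambda^*$ replaced by $\lambda^*+\bar\mu_t/t^2$. Conjugate gradients with penalty $\lambda^*$ attain both rates. For $p\asymp n$, statistical efficiency over the trace class therefore takes order $n^{1/3}$ iterations, which excludes linear running time for full-batch methods.

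In contrast, an averaged single-row method tuned with $\lambda^*$ approaches the ridge benchmark monotonically, for every design and every test covariance. For standardized features it comes within a factor $1+\varepsilon$ of the benchmark after $O((1+\tau^2/\sigma^2)\log(2/\varepsilon))$ passes over the data.

## 1. Introduction

Large regression problems are solved by iteration, and the number of iterations is itself a regularization parameter. If $s_1$ is the largest eigenvalue of the sample covariance matrix, then $t$ steps of gradient descent for least squares behave much like ridge regression with penalty $s_1/t$ (cf. Ali, Kolter and Tibshirani, 2019). Accelerated schemes reduce this to order $s_1/t^2$ (cf. Engl, Hanke and Neubauer, 1996). Such implicit regularization is usually welcomed as protection against overfitting. Once the right explicit penalty is part of the objective, however, any additional regularization is a loss.

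Stark and Steinberger (2025) made this point precise in the random effects model, where ridge regression with a certain penalty $\lambda^*$ is the natural benchmark. They proved that the generalization error of gradient descent on the optimally penalized objective decreases monotonically to the benchmark, and they recommend iterating until the budget is used up. Their aim is a procedure that is both statistically efficient and computationally tractable. This leaves a question open. How large must the budget be, and could a better full-batch method make do with much less?

If the feature covariance matrix has bounded eigenvalues and $p\asymp n$, a bounded number of iterations gives any fixed accuracy. The question becomes substantial for designs with strong factors or power-law spectra. Lower bounds from optimization do not settle it, because they show that *some* direction of the solution is hard to compute. Under random effects, one direction typically carries a share $1/p$ of the signal, and a predictor can afford to miss it.

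In this paper, we answer the question up to constants for all methods based on matrix–vector products. In the minimax sense, $t$ iterations always carry an implicit penalty of order $\bar\mu_t/t^2$, where $\bar\mu_t$ bounds the $t$-th largest population eigenvalue. Efficiency becomes possible when this penalty falls below $\lambda^*$. If only the trace of the covariance matrix is controlled, then $t$ iterations are worth about $t^3$ observations.

### 1.1. Our contributions

The first four items concern Gaussian effects, noise and features, an unknown covariance matrix $\Sigma$ with $\operatorname{tr}\Sigma\le p$, and the methods of Section 2.1. Rates hold up to factors that stay bounded for bounded $\tau^2/\sigma^2$. The upper bounds treat $\lambda^*$ as known.

- For $t\le cp$, we find the minimax generalization error after $t$ iterations (Theorem 2.4). Its computational part $\tau^2\min\{1,p/t^3\}$ persists for every sample size. It is incurred with probability at least $1/2$ under a distribution of $\Sigma$ that does not depend on the method.

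- For eigenvalue bounds of regular polynomial decay, we show that the minimax rate is the benchmark rate evaluated at $\lambda^*+\bar\mu_t/t^2$ (Theorem 2.5). Here $t\le cp$ again, and the constants depend on the decay exponents.

- For arbitrary eigenvalue bounds, we identify $t^*=\min\{k:\bar\mu_k\le k^2\lambda^*\}$ as the order of the number of iterations needed for uniform efficiency (Theorem 2.6). Under the trace bound alone and $p\asymp n$, the threshold is $n^{1/3}$ (Corollary 2.7).

- The lower bounds rest on a reduction that turns the hardness of finding *one* null vector of a small Gaussian matrix into an error proportional to an arbitrarily large number of coefficients (Proposition 2.3).

- For every fixed design, and under second moment assumptions only, we prove that an averaged randomized Kaczmarz method tuned with $\lambda^*$ is monotone. For standardized features and fixed $\tau^2/\sigma^2$, it is efficient to any fixed precision in $O(np)$ operations (Theorem 3.1).

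### 1.2. Notation and definitions

We write $\|x\|_\Sigma^2=x^\top\Sigma x$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The Loewner order is $\preceq$, the pseudoinverse of $H$ is $H^\dagger$, and $P_V$, $P_V^\perp$ are the orthogonal projectors onto $V$ and its complement.

The eigenvalues of $\Sigma$ are $\mu_1\ge\dots\ge\mu_p$, and those of $\hat\Sigma=X^\top X/n$ are $s_1\ge\dots\ge s_p$. Such sequences are continued by zeros beyond index $p$. An *envelope* is a sequence $\bar\mu_1\ge\dots\ge\bar\mu_p\ge0$ with $0<\sum_i\bar\mu_i\le p$. We put
$$\mathcal S=\{\Sigma\succeq0:\ 0<\operatorname{tr}\Sigma\le p\},\qquad \mathcal S(\bar\mu)=\{\Sigma\in\mathcal S:\ \mu_i\le\bar\mu_i\text{ for all }i\}.$$
The letters $c,C,A$ denote positive absolute constants that may change between statements. A subscript $q$ indicates dependence on $q$ only.

## 2. Finite sample limits of iterative methods

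### 2.1. Definition of the class of methods

A *method with $t\ge1$ iterations* is given the response $y\in\mathbb R^n$. In iteration $j$ it chooses $v_j\in\mathbb R^p$ and receives $Xv_j$, and then chooses $w_j\in\mathbb R^n$ and receives $X^\top w_j$. At the end it returns $\hat\beta\in\mathbb R^p$. Each choice, and the output, may be any measurable function of $y$, the earlier answers and an independent random seed. The method may know $\tau$, $\sigma$ and the class to which $\Sigma$ belongs. We denote the set of these methods by $\mathcal A_t$.

No linearity, continuity or memory bound is imposed. The class contains gradient descent with any penalty and step sizes, momentum and quasi-Newton methods, coordinatewise adaptive methods, and approximate message passing. It also contains their mini-batch versions, since $w_j$ may be supported on a batch. For a dense design, a full-batch iteration costs order $np$ operations.

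The ridge estimator is $\hat\beta_R(\lambda)=(\hat\Sigma+\lambda I)^{-1}X^\top y/n$. Let $\hat\beta^{CG}_t$ be the result of $t-1$ conjugate gradient steps for this linear system, started at zero, with the penalty $\lambda^*$ defined below. It minimizes $\|b-\hat\beta_R(\lambda^*)\|_{\hat\Sigma+\lambda^*I}$ over
$$b=\{I-\pi(\hat\Sigma+\lambda^*I)\}\hat\beta_R(\lambda^*),\qquad \pi\text{ a polynomial},\quad\deg\pi\le t-1,\quad \pi(0)=1.\tag{1}$$
One iteration is spent on $X^\top y$, so $\hat\beta_t^{CG}\in\mathcal A_t$.

### 2.2. Risk measure and the random effects assumption

Throughout Section 2, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S$, and
$$y=X\beta+u,\qquad\beta\sim\mathcal N(0,\tau^2p^{-1}I_p),\qquad u\sim\mathcal N(0,\sigma^2I_n),\tag{2}$$
where $X,\beta,u$ are independent and $\tau,\sigma>0$. The trace bound holds, for instance, when all features have unit variance. We abbreviate
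$$\vartheta=\frac{\tau^2}{p},\qquad\rho=\frac{\tau^2}{\sigma^2},\qquad\lambda^*=\frac{\sigma^2}{\tau^2}\frac pn ,$$
so that $p=n\rho\lambda^*$ and $\sigma^2=n\vartheta\lambda^*$.

The generalization error, without the irreducible term $\sigma^2$, is $\mathcal R_\Sigma(\hat\beta)=\mathbb E\|\hat\beta-\beta\|_\Sigma^2$. The benchmark is $\mathcal R^*_\Sigma=\mathcal R_\Sigma(\hat\beta_R(\lambda^*))$. Given $(X,y)$, the vector $\beta$ has mean $\hat\beta_R(\lambda^*)$ and covariance $\vartheta\lambda^*(\hat\Sigma+\lambda^*I)^{-1}$. Hence every estimator satisfies
$$\mathcal R_\Sigma(\hat\beta)=\mathcal R_\Sigma^*+\mathbb E\|\hat\beta-\hat\beta_R(\lambda^*)\|_\Sigma^2.\tag{3}$$

All our rates are expressed through the increasing concave function
$$\Phi_\mu(x)=\frac{\tau^2}{p}\sum_{i=1}^p(\mu_i\wedge x),\qquad x\ge0.$$
Note that $\Phi_\mu(ax)\le a\Phi_\mu(x)$ for $a\ge1$. The following description of the benchmark is standard.

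**Lemma 2.1.** *Under model (2), every $\Sigma\in\mathcal S$ satisfies*
$$\tfrac12\Phi_\mu(\lambda^*)\le\mathcal R_\Sigma^*\le C(1+\rho)\Phi_\mu(\lambda^*).$$

### 2.3. Generalization error after $t$ iterations

The theorems of this section follow from two propositions. The upper bound uses the classical device of treating large eigenvalues separately (Axelsson and Lindskog, 1986).

**Proposition 2.2.** *Under model (2), let $\Sigma\in\mathcal S$, $t\ge1$ and $k=\lce{t/3}$, the smallest integer not below $t/3$. Then*
$$\mathcal R_\Sigma(\hat\beta_t^{CG})-\mathcal R^*_\Sigma\le C(1+\rho)^2\,\Phi_\mu\Big(\lambda^*+\frac{\mu_k}{k^2}\Big)\bigg\{\exp\Big(-\frac{k}{\sqrt{1+\rho+\mu_k/\lambda^*}}\Big)+e^{-n/100}\bigg\}.$$

The lower bound is the core of the paper.

**Proposition 2.3.** *Let $q,t\ge1$ be integers, and put $d=1000qt$ and $L=800d^2$. Let $\bar\mu$ be an envelope with counting function $N(s)=\#\{i:\bar\mu_i\ge s\}$. Suppose that a nonempty finite family of scales $\ell_m>0$ and integers $M_m\ge1$ satisfies*
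$$\sum_{m:\ s\le L\ell_m}\Big\{12M_m\Big(1\wedge\frac{\ell_m}{s}\Big)^q+4d\Big\}\le N(s)\qquad\text{for all }s>0.\tag{4}$$
*Then there is a distribution on $\mathcal S(\bar\mu)$ with the following property. If $\Sigma$ is drawn from it and the data follow (2), then for all $n,\tau,\sigma$ and every $\hat\beta\in\mathcal A_t$,*
$$\mathbb P\Big(\|\hat\beta-\beta\|_\Sigma^2\ge c_q\,\vartheta\sum_mM_m\ell_m\Big)\ge\frac12 .$$

To explain the idea, consider a single scale $\ell$. We plant in $\Sigma$ a singular Wishart block of size $d+1$ whose smallest positive eigenvalues are of order $\ell$. We then add $M$ independent eigenvalues of the same order, with a polynomial tail, and rotate everything at random.

The coefficient along the null vector of the block does not affect the data, so no method can learn it. A method with small generalization error must learn most of the $M$ additional coefficients. By exchangeability it then also learns the coefficients that belong to the small positive eigenvalues of the block. Its error vector, restricted to the block and filtered, thus points along the null vector. But $O(t)$ products are too few to find that vector.

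**Theorem 2.4.** *Consider model (2).*

*(a) If $r$ is an integer with $At\le r\le p$, there is a distribution on the matrices in $\mathcal S$ of rank at most $r$ under which every $\hat\beta\in\mathcal A_t$ satisfies*
$$\mathbb P\big(\|\hat\beta-\beta\|^2_\Sigma\ge c\tau^2(1\wedge r/t^3)\big)\ge1/2 .$$

*(b) If $At\le p$, then with $\Delta_t=\min\{\tau^2,\ \sigma^2p/n+\tau^2p/t^3\}$,*
$$c\,\Delta_t\le\inf_{\hat\beta\in\mathcal A_t}\sup_{\Sigma\in\mathcal S}\mathcal R_\Sigma(\hat\beta)\le\sup_{\Sigma\in\mathcal S}\mathcal R_\Sigma(\hat\beta_t^{CG})\le C(1+\rho)^2\Delta_t .$$

For an integer $q\ge1$, we call a positive envelope *$q$-regular* if
$$(j/i)^{1/q}\le\bar\mu_i/\bar\mu_j\le(j/i)^q\qquad\text{for all }1\le i\le j\le p.$$

**Theorem 2.5.** *Consider model (2), a $q$-regular envelope $\bar\mu$, and $A_qt\le p$. Then*
$$c_q\,\Phi_{\bar\mu}\Big(\lambda^*+\frac{\bar\mu_t}{t^2}\Big)\le\inf_{\hat\beta\in\mathcal A_t}\ \sup_{\Sigma\in\mathcal S(\bar\mu)}\mathcal R_\Sigma(\hat\beta)\le C_q(1+\rho)^2\,\Phi_{\bar\mu}\Big(\lambda^*+\frac{\bar\mu_t}{t^2}\Big).$$
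*The upper bound holds for $\hat\beta_t^{CG}$, which does not use $\bar\mu$.*

Comparison with Lemma 2.1 shows in which sense a budget of $t$ iterations adds the penalty $\bar\mu_t/t^2$ to the explicit one.

### 2.4. The number of iterations needed for efficiency

For an arbitrary envelope, let
$$t^*=\min\{k\ge1:\ \bar\mu_k\le k^2\lambda^*\}.$$
Since $\bar\mu_k\le p/k$, we always have $t^*\le\lceil(n\rho)^{1/3}\rceil$.

**Theorem 2.6.** *Consider model (2) and any envelope $\bar\mu$.*

*(a) If $At<t^*$, then every $\hat\beta\in\mathcal A_t$ satisfies*
$$\sup_{\Sigma\in\mathcal S(\bar\mu)}\frac{\mathcal R_\Sigma(\hat\beta)}{\mathcal R^*_\Sigma}\ge\frac{c}{1+\rho}\Big(\frac{t^*}{t}\Big)^2.$$

*(b) If $t\ge3Kt^*$ with $K\ge1$, then*
$$\sup_{\Sigma\in\mathcal S(\bar\mu)}\frac{\mathcal R_\Sigma(\hat\beta_t^{CG})}{\mathcal R^*_\Sigma}\le1+C(1+\rho)^2\big(e^{-K/\sqrt{2+\rho}}+e^{-n/100}\big).$$

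For bounded $\rho$ and $n\to\infty$, the best worst-case ratio thus diverges if $t/t^*\to0$ and tends to one if $t/t^*\to\infty$.

**Corollary 2.7.** *In model (2), fix $\tau,\sigma$ and let $p/n\to\gamma\in(0,\infty)$.*

*(a) There is $\delta=\delta(\gamma,\rho)>0$ such that, for all large $n$ and all $t\le\delta n^{1/3}$, every $\hat\beta\in\mathcal A_t$ satisfies*
$$\sup_{\Sigma\in\mathcal S}\{\mathcal R_\Sigma(\hat\beta)-\mathcal R^*_\Sigma\}\ge c\tau^2 .$$

*(b) If $t/n^{1/3}\to\infty$, then $\sup_{\Sigma\in\mathcal S}\mathcal R_\Sigma(\hat\beta^{CG}_t)/\mathcal R_\Sigma^*\to1$.*

**Remark 2.8** (On power laws). Fix $\tau,\sigma$ and let $\bar\mu_i\propto i^{-\alpha}$ with sum $p$. For $\alpha>1$, $p\ge n^{1/\alpha}$ and $t$ as in Theorem 2.5, the minimax rate is
$$\big(n^{-1}+t^{-(2+\alpha)}\big)^{1-1/\alpha}.$$
For $p\asymp n$, the threshold $t^*$ has order $n^{\alpha/(2+\alpha)}$ if $0<\alpha<1$, order $(n/\log n)^{1/3}$ if $\alpha=1$, and order $n^{1/(2+\alpha)}$ if $\alpha>1$.

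**Remark 2.9** (On the scope of the results).

1. The lower bounds are minimax over classes of possibly singular covariance matrices with unknown eigenvectors. We make no claim for a method that knows $\Sigma$ or its exact spectrum.
2. A product with a block of $k$ vectors counts as $k$ iterations. Other kinds of access to $X$, such as factorizations, are not covered.
3. We have not optimized the constants, and those in the lower bounds are very small. The upper bounds assume exact arithmetic.

To place these results, we first note that the exponents have precedents in optimization. Nemirovsky (1992) proved worst-case optimality of Krylov methods among deterministic methods. Velikanov and Yarotsky (2024) obtained the exponent $2+\alpha$ for conjugate gradients under power laws. Liu et al. (2023) found a cube-root gradient complexity for quadratics of bounded nuclear norm, with lower bounds for worst-case instances. Our lower bounds concern the generalization error for an isotropic random signal and i.i.d. observations. They hold for all randomized methods and lose no logarithmic factor.

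The closest technique is that of Braverman et al. (2020), who observed that adaptive queries to a Wishart matrix leave a fresh Wishart block. Wu et al. (2026) and Zhang et al. (2026) use rectangular versions, and our Lemma C.2 is a variant of this idea. A second technique simulates $t$ adaptive queries by a block Krylov space of dimension of order $t^2$ (Chewi et al., 2024). Such a space can accommodate order $t^2$ outlying eigenvalues, whereas the rate $p/t^3$ requires instances with only order $t$ eigenvalues of the largest size. Recent lower bounds for linear systems (Dereziński, Epperly and Meyer, 2026; Shamir, 2026) are stated in terms of the condition number. To our knowledge, the exchangeability argument that leads from one hard direction to a statistical lower bound is new.

On the statistical side, Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) give exact limits for first-order methods with a fixed number of iterations and isotropic features. Hucker, Reiß and Stark (2025) and Lu, Goodhill and Hu (2026) analyze the risk of Krylov estimators. Amir et al. (2021) separate full-batch from stochastic methods for nonsmooth convex losses. Together with the next section, Corollary 2.7 gives such a separation for well-specified Gaussian least squares.

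## 3. Computationally efficient prediction with single rows

Since the number of iterations cannot be bounded, linear running time requires cheap iterations. We show that these are compatible with both monotonicity and efficiency.

In this section $X$ is an arbitrary fixed matrix with rows $x_i$, and $y=X\beta+u$. We assume only
$$\mathbb E\beta\beta^\top=\vartheta I_p,\qquad\mathbb Euu^\top=\sigma^2I_n,\qquad\mathbb E\beta u^\top=0.\tag{5}$$
For any test covariance $\Sigma\succeq0$, put $\mathrm R_\Sigma(b)=\mathbb E\|b-\beta\|^2_\Sigma$ and $\mathrm R^*_\Sigma=\mathrm R_\Sigma(\hat\beta_R(\lambda^*))$.

Fix $\lambda>0$ and start from $b_0=0\in\mathbb R^p$ and $\alpha=0\in\mathbb R^n$. In step $k+1$, independently draw an index $i$ with probability proportional to $\|x_i\|^2+n\lambda$, and set
$$\delta=\frac{y_i-x_i^\top b_k-n\lambda\alpha_i}{\|x_i\|^2+n\lambda},\qquad b_{k+1}=b_k+\delta x_i,\qquad\alpha_i\leftarrow\alpha_i+\delta .$$
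With $\kappa=n+\operatorname{tr}(\hat\Sigma)/\lambda$ and $m=\lceil\kappa\rceil$, define the average
$$\bar b_k=\frac1m\sum_{j=0}^{m-1}b_{k+j}.$$

This is the randomized Kaczmarz method (Strohmer and Vershynin, 2009) for an augmented system. It is also a form of dual coordinate ascent (Shalev-Shwartz and Zhang, 2013; Hefny, Needell and Ramdas, 2017). The algorithm and its contraction rate are known, and averaging goes back to Polyak and Juditsky (1992). What we add is the statistical guarantee.

**Theorem 3.1.** *Assume (5). For every $X$, every $\Sigma\succeq0$ and every $k\ge0$, the following holds.*

*(a) If $\lambda=\lambda^*$, then*
$$0\le\mathrm R_\Sigma(\bar b_{k+1})-\mathrm R^*_\Sigma\le(1-1/\kappa)\{\mathrm R_\Sigma(\bar b_k)-\mathrm R^*_\Sigma\},$$
*and the same is true for $b_k$ in place of $\bar b_k$.*

*(b) For any fixed $\lambda>0$,*
$$\mathrm R_\Sigma(\bar b_k)\le\Big(\frac{\lambda}{\lambda^*}\vee\frac{\lambda^*}{\lambda}\Big)\big(1+2e^{-k/\kappa}\big)\,\mathrm R^*_\Sigma .$$

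For $\lambda=\lambda^*$ we have $\kappa=n(1+\rho\operatorname{tr}\hat\Sigma/p)$. If $\operatorname{tr}\hat\Sigma\le p$ and $0<\varepsilon\le1$, the error is therefore at most $(1+\varepsilon)\mathrm R^*_\Sigma$ after
$$O\big((1+\rho)\,np\log(2/\varepsilon)\big)$$
operations. In model (2) the same bound holds for the expected cost. By Corollary 2.7, full-batch methods need order $n^{1/3}\cdot np$ operations in the worst case when $p\asymp n$ and $\varepsilon$ is small. Part (b) gives the price of a misspecified penalty. We do not treat a data-driven choice of $\lambda$.

## Appendix A: Proofs of Section 2

**Proof of Lemma 2.1.** Write $\lambda=\lambda^*$. We have
$$\mathcal R_\Sigma^*=\vartheta\lambda\,\mathbb E\operatorname{tr}\{\Sigma(\hat\Sigma+\lambda I)^{-1}\}.$$
Operator convexity of the inverse and $\lambda\mu/(\mu+\lambda)\ge(\mu\wedge\lambda)/2$ give the lower bound.

On the event of Lemma C.4(a), $\Sigma+\lambda I\preceq65(1+\rho)(\hat\Sigma+\lambda I)$. There the integrand is at most $65(1+\rho)\Phi_\mu(\lambda)$. It is always at most $\vartheta\operatorname{tr}\Sigma$, and $\mu_1\le p=n\rho\lambda$ implies
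$$\vartheta\operatorname{tr}\Sigma\le(1+n\rho)\Phi_\mu(\lambda).\tag{6}$$
Since $(1+n\rho)e^{-n/32}\le C(1+\rho)$, the upper bound follows. ∎

**Proof of Proposition 2.2.** Write $\lambda=\lambda^*$ and $\hat\beta_R=\hat\beta_R(\lambda)$. Given $X$, the second moment matrix of $\hat\beta_R$ is $\vartheta\hat\Sigma(\hat\Sigma+\lambda I)^{-1}$. So for any polynomial $\pi$ as in (1) that depends only on $X$,
$$\mathbb E\big(\|\hat\beta_t^{CG}-\hat\beta_R\|^2_{\hat\Sigma+\lambda I}\mid X\big)\le\vartheta\sum_is_i\,\pi(s_i+\lambda)^2.\tag{7}$$

Let $\mathcal G$ be the intersection of the two events in Lemma C.4, and put $\Lambda=8\mu_k+(1+2\rho)\lambda$. On $\mathcal G$ we have $s_k+\lambda\le\Lambda$. With the polynomials of Lemma C.1, take
$$\pi(x)=h_{k-1,\Lambda}(x)\,\chi_{k-1}(x)\prod_{j<k}\Big(1-\frac{x}{s_j+\lambda}\Big).$$
Its degree is at most $3k-3\le t-1$. At $x=s_i+\lambda$, the product vanishes for $i<k$ and lies in $[0,1]$ for $i\ge k$. On $\mathcal G$, the right side of (7) is therefore at most
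$$4e^{-4(k-1)\sqrt{\lambda/\Lambda}}\ \vartheta\sum_i\big(s_i\wedge\Lambda/k^2\big).$$

Since $\lambda\le\Lambda\le8\lambda(1+\rho+\mu_k/\lambda)$, the exponential is at most $e^4\exp(-k/\sqrt{1+\rho+\mu_k/\lambda})$. The trace of a concave function of a symmetric matrix is concave, so Jensen's inequality gives
$$\vartheta\,\mathbb E\sum_i(s_i\wedge\Lambda/k^2)\le\Phi_\mu(\Lambda/k^2)\le8(1+\rho)\Phi_\mu(\lambda+\mu_k/k^2).$$
On $\mathcal G$, passing to the squared $\Sigma$-norm costs a factor $64(1+\rho)$. By (3), this yields the first term of the bound.

On $\mathcal G^c$ we use $\Sigma\preceq n\rho(\hat\Sigma+\lambda I)$ and $\pi\equiv1$. We have $\mathbb P(\mathcal G^c)\le2e^{-n/32}$ and $\mathbb E(\operatorname{tr}\hat\Sigma)^2\le3(\operatorname{tr}\Sigma)^2$. By the Cauchy–Schwarz inequality and (6), this event contributes at most
$$\sqrt6\,n\rho(1+n\rho)e^{-n/64}\Phi_\mu(\lambda)\le C(1+\rho)^2e^{-n/100}\Phi_\mu(\lambda).\qquad∎$$

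We turn to the lower bound and first treat one scale. Let $q,t,d,L$ be as in Proposition 2.3. Fix $\hat\beta\in\mathcal A_t$, a scale $\ell>0$, an integer $M\ge1$, and a list $\omega$ of $p-d-M-1\ge0$ nonnegative numbers.

For $w\in[0,\infty)^{d+M}$, *experiment $w$* is defined as follows. Draw a Haar orthogonal matrix $O$ with columns $o_0,\dots,o_{p-1}$, and put
$$\Sigma=O\operatorname{diag}(0,\ell w,\omega)O^\top .$$
Generate data from (2) with this $\Sigma$, which need not belong to $\mathcal S$, and run the method. Define
$$z_i=\vartheta^{-1/2}o_i^\top(\hat\beta-\beta),\qquad S=\sum_{i=1}^{d+M}z_i^2\,\mathbf 1\{w_i\ge1\}.$$

Let $G$ be a $d\times(d+1)$ matrix of independent standard normal entries, and let $\nu_1<\dots<\nu_d$ be the positive eigenvalues of $50d\,G^\top G$. Independently, let $\zeta_1,\dots,\zeta_M$ be i.i.d. with density
$$g(x)=\frac{qx^{-q-1}}{1-L^{-q}},\qquad1\le x\le L .$$
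Then $g(x)\ge x^{-q-1}$ on $[1,L]$, and $\mathbb P(\zeta_1\ge x)\le1\wedge x^{-q}$ for $x>0$.

**Lemma A.1.** *There is $\varepsilon_q>0$, depending only on $q$, such that $\mathbb P(S\le\varepsilon_qM)\le2/15$ in the experiment with random $w=(\nu,\zeta)$.*

**Proof.** *Step 1: simulating the method.* We construct the experiment with access to $G$ only through products. Let $O'$ be Haar orthogonal and let $Z$ be an $n\times(p-1)$ standard Gaussian matrix. Take $O',Z,\zeta,\beta,u$ and the seed of the method independent of each other and of $G$. Set
$$X=Z\begin{pmatrix}\sqrt{50d\ell}\,G&0\\0&\operatorname{diag}(\ell\zeta,\omega)^{1/2}\end{pmatrix}O'^\top .$$
Let $U=(e_0,\dots,e_d)$ be an orthonormal eigenbasis of $50d\,G^\top G$ for the eigenvalues $0,\nu_1,\dots,\nu_d$. Given $(G,\zeta)$, the matrix $O=O'\operatorname{diag}(U,I)$ is Haar distributed. So this construction realizes experiment $(\nu,\zeta)$.

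Forming $y$ takes one product with $G$. Running the method takes $2t$ products with $G$ or $G^\top$. Since the simulator knows $\beta$ and $O'$, it then has the first $d+1$ coordinates of $\vartheta^{-1/2}O'^\top(\hat\beta-\beta)$. These form the vector $\sum_{j=0}^dz_je_j$.

Let $h=h_{t,L}^{\,q+5}$ and $B=200(1000q)^2$. By Lemma C.1,
$$h(0)=1,\qquad h(x)^2\le(B/x)^{q+5}\quad\text{for }0<x\le L.\tag{8}$$
With $2(q+5)t$ further products, the simulator applies $h(50d\,G^\top G)$ and obtains
$$\tilde z=z_0e_0+\sum_{j=1}^dh(\nu_j)z_je_j .$$
In total it uses at most $(2q+13)t\le15qt$ products. Put $Y=\sum_{j=1}^dh(\nu_j)^2z_j^2$.

*Step 2: $Y$ is rarely small.* We have $Xo_0=0$. Given $(G,\zeta,O')$, the standard normal variable $\vartheta^{-1/2}o_0^\top\beta$ is therefore independent of $\hat\beta$. Hence
$$\mathbb P(|z_0|\le1/25)\le\frac{2}{25\sqrt{2\pi}}\le\frac1{30}.$$
If $|z_0|>1/25$ and $Y\le1/625$, then $\tilde z/\|\tilde z\|$ has squared inner product at least $1/2$ with the null vector $e_0$ of $G$. By Lemma C.2 and Markov's inequality, this event has probability at most $2\cdot16qt/(985qt)\le1/30$. Thus
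$$\mathbb P(Y\le1/625)\le2/30.\tag{9}$$

*Step 3: small $S$ forces small $Y$.* For $\varepsilon>0$, let $F_i(w)=\mathbb E\big(z_i^2\mathbf 1\{S\le\varepsilon M\}\big)$, computed in experiment $w$. By the definition of $S$,
$$\sum_{i:\,w_i\ge1}F_i(w)\le\varepsilon M\qquad\text{for every }w.\tag{10}$$
Haar measure is invariant under column permutations, and $S$ is symmetric in the pairs $(w_i,z_i)$. So permuting the entries of $w$ permutes the values $F_i(w)$ in the same way.

Let $\nu^{j,x}$ be $\nu$ with its $j$-th entry replaced by $x$. Fix $\nu$ and draw $x$ from $g$, independently of $\zeta$. Then $x,\zeta_1,\dots,\zeta_M$ are exchangeable and at least $1$. The corresponding $M+1$ terms in (10) have equal expectations, so
$$\int_1^L\mathbb E_\zeta F_j(\nu^{j,x},\zeta)\,g(x)\,dx\le\frac{\varepsilon M}{M+1}\le\varepsilon.\tag{11}$$

Let $\mathcal E$ be the event of Lemma C.3. On $\mathcal E$ we have $j\le\nu_j\le L$, and the conditional density of $\nu_j$ given the other eigenvalues is at most $4j^2$ at the realized point. Integrating first over $\nu_j$ gives
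$$\mathbb E\big(Y\mathbf 1_{\mathcal E}\mathbf 1\{S\le\varepsilon M\}\big)=\sum_{j=1}^d\mathbb E\big(\mathbf 1_{\mathcal E}h(\nu_j)^2F_j(\nu,\zeta)\big)\le\sum_{j=1}^d4j^2\,\mathbb E\int_j^Lh(x)^2F_j(\nu^{j,x},\zeta)\,dx .$$
For $j\le x\le L$, (8) implies
$$j^2h(x)^2\le j^{-2}x^4(B/x)^{q+5}\le j^{-2}B^{q+5}g(x).$$
By (11), the expectation is therefore at most $8B^{q+5}\varepsilon$. With $\varepsilon_q=B^{-q-5}/150000$, Markov's inequality yields
$$\mathbb P(Y>1/625,\ \mathcal E,\ S\le\varepsilon_qM)\le1/30 .$$
Adding (9) and $\mathbb P(\mathcal E^c)\le1/30$ proves the lemma. ∎

**Proof of Proposition 2.3.** For each $m$, independently, form a group of eigenvalues
$$\big(0,\ \ell_m\nu^{(m)},\ \ell_m\zeta^{(m)}\big).$$
Here $\nu^{(m)}$ has the law of $\nu$ conditioned on $\nu_d\le L$, and $\zeta^{(m)}$ consists of $M_m$ independent draws from $g$. Letting $s\downarrow0$ in (4) shows that the groups have at most $p$ entries in total. Pad them with zeros, and take independent Haar eigenvectors.

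Let $S_m$ be the statistic $S$ of group $m$. The groups are disjoint, so
$$\|\hat\beta-\beta\|^2_\Sigma\ge\vartheta\sum_m\ell_mS_m .$$
Apply Lemma A.1 conditionally on the eigenvalues of the other groups. Since $\mathbb P(\nu_d\le L)\ge29/30$, we get $\mathbb P(S_m\le\varepsilon_qM_m)\le1/7$. Markov's inequality for $\sum_mM_m\ell_m\mathbf 1\{S_m\le\varepsilon_qM_m\}$ then gives
$$\mathbb P\Big(\|\hat\beta-\beta\|_\Sigma^2<\frac{\varepsilon_q}{2}\vartheta\sum_mM_m\ell_m\Big)\le\frac27.\tag{12}$$

It remains to enforce $\Sigma\in\mathcal S(\bar\mu)$. This holds if, for every $s>0$, at most $N(s)$ eigenvalues are $\ge s$. No eigenvalue exceeds $s_{\max}=L\max_m\ell_m$. For $s\le s_{\max}$, condition (4) has three consequences:

- $N(s)\ge4d$.
- At most $N(s)/4$ of the values $\ell_m\nu_j^{(m)}$ are $\ge s$.
- The number $T(s)$ of values $\ell_m\zeta^{(m)}_j\ge s$ has mean at most $N(s)/12$.

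For an integer $i$, the set $\{0<s\le s_{\max}:N(s)=i\}$ is empty or an interval. The supremum $T_i$ of $T(s)$ over this interval is a sum of independent indicators, and $\mathbb ET_i\le i/12$ by monotone convergence. Hence
$$\mathbb P(T_i\ge i/2)\le4^{-i/2}\,\mathbb E4^{T_i}\le4^{-i/2}e^{3\mathbb ET_i}\le2^{-i/2}.$$
Summing over $i\ge4d$ shows that $\Sigma\in\mathcal S(\bar\mu)$ with probability at least $3/4$. We condition the law of $\Sigma$ on this event. The probability in (12) then becomes at most $8/21<1/2$. ∎

**Proof of Theorem 2.4.** (a) Use one scale and $q=2$, so that $d=2000t$. Suppose that $r\ge10d$. Let $M=\lfloor r/24\rfloor$ and $\ell=p/(4000d^3+r)$, and define
$$\bar\mu_i=L\ell\quad(i\le5d),\qquad\bar\mu_{5d+i}=\ell\big(L\wedge\sqrt{12M/i}\big)\quad(1\le i\le12M),$$
with zeros afterwards. At most $r$ entries are nonzero, and their sum is at most $(5dL+24M)\ell\le p$. For $s\le L\ell$,
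$$N(s)=5d+\big\lfloor12M(1\wedge\ell/s)^2\big\rfloor,$$
so (4) holds. Since $\vartheta M\ell\ge c\tau^2(1\wedge r/t^3)$, Proposition 2.3 gives the claim.

(b) Part (a) with $r=p$ gives the lower bound $c\tau^2(1\wedge p/t^3)$. By (3) and Lemma 2.1, the choice $\Sigma=I$ gives the lower bound $\tau^2(1\wedge\lambda^*)/2$. As $\tau^2\lambda^*=\sigma^2p/n$, these combine to $c\Delta_t$.

For the upper bound, Lemma 2.1 and Proposition 2.2 imply
$$\mathcal R_\Sigma(\hat\beta^{CG}_t)\le C(1+\rho)^2\Phi_\mu(\lambda^*+\mu_k/k^2),\qquad k=\lceil t/3\rceil.\tag{13}$$
Now use $\mu_k\le p/k$ and $\Phi_\mu(x)\le\tau^2(1\wedge x)$. ∎

**Proof of Theorem 2.5.** Regularity gives $\bar\mu_k/k^2\le3^{q+2}\bar\mu_t/t^2$ for $k=\lceil t/3\rceil$, so the upper bound follows from (13). By (3) and Lemma 2.1, the minimax risk is at least $\Phi_{\bar\mu}(\lambda^*)/2$. Since $\Phi_{\bar\mu}$ is subadditive, it remains to prove the lower bound $c_q\Phi_{\bar\mu}(\bar\mu_t/t^2)$.

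We apply Proposition 2.3 with exponent $2q$, so that $d=2000qt$, and suppose that $8d\le p$. Let $\ell=\bar\mu_{8d}/L$ and $i_0=N(\ell)\ge8d$. For all $m\ge0$ with $i_m:=2^mi_0\le p$, put
$$M_m=\lfloor i_m/200\rfloor,\qquad\ell_m=\delta_q\,(\ell\wedge\bar\mu_{i_m}),\qquad\delta_q=\min_{j\in\mathbb N_0}\frac{2^{(j-1)/q}}{(j+1)^q}\in(0,1).$$

We verify (4). If $i_1\le p$, then $\bar\mu_{i_1}<\ell$. Hence regularity gives $\ell\wedge\bar\mu_{i_m}\le2^{(1-m)/q}\ell$ for every $m$. As $8(m+1)d\le i_m\le p$, it follows that
$$L\ell_m\le(m+1)^{-q}\bar\mu_{8d}\le\bar\mu_{8(m+1)d}.$$
Fix $s$ for which the sum in (4) is nonempty, let $m'$ be its largest index, and write $N=N(s)$. Then $N\ge8(m'+1)d$, so the terms $4d$ contribute at most $N/2$.

For the other terms, the numbers $i_m\le2N$ sum to at most $4N$. If $i_m>2N$, then
$$\ell_m\le\bar\mu_{i_m}\le\Big(\frac{N+1}{i_m}\Big)^{1/q}\bar\mu_{N+1}<\Big(\frac{2N}{i_m}\Big)^{1/q}s .$$
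So $i_m(\ell_m/s)^{2q}\le4N^2/i_m$, and these terms also sum to at most $4N$. The total contribution is at most $12\cdot8N/200<N/2$, which proves (4).

Finally, grouping the indices beyond $i_0$ into the blocks $(i_m,2i_m]$ gives
$$\Phi_{\bar\mu}(\ell)\le\vartheta\Big(i_0\ell+\sum_mi_m(\ell\wedge\bar\mu_{i_m})\Big)\le2\vartheta\sum_mi_m(\ell\wedge\bar\mu_{i_m})\le\frac{800}{\delta_q}\,\vartheta\sum_mM_m\ell_m .$$
By regularity $\ell\ge c_q\bar\mu_t/t^2$, and the claim follows from Proposition 2.3. ∎

**Proof of Theorem 2.6.** (a) Take $q=1$ and $d=1000t$, and suppose that $16d<t^*$. Then $16d\le p$ and
$$\bar\mu_{16d}\ge\bar\mu_{t^*-1}>(t^*-1)^2\lambda^*\ge (t^*)^2\lambda^*/4 .$$
Consider the smaller envelope with $16d$ entries equal to $\bar\mu_{16d}$ and all others zero. It satisfies (4) with $M=d$ and $\ell=\bar\mu_{16d}/L$. By Proposition 2.3, some $\Sigma$ in its class has $\mathcal R_\Sigma(\hat\beta)\ge c\vartheta d\ell$. This matrix has rank at most $16d$, so Lemma 2.1 gives $\mathcal R^*_\Sigma\le C(1+\rho)\vartheta d\lambda^*$. The ratio is at least $c\ell/\{(1+\rho)\lambda^*\}$, which proves the claim.

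(b) Here $k=\lceil t/3\rceil\ge Kt^*$ and $\mu_k\le(t^*)^2\lambda^*$. Thus
$$\Phi_\mu(\lambda^*+\mu_k/k^2)\le2\Phi_\mu(\lambda^*)\le4\mathcal R_\Sigma^*,\qquad\frac{k}{\sqrt{1+\rho+\mu_k/\lambda^*}}\ge\frac{K}{\sqrt{2+\rho}} .$$
Apply Proposition 2.2. ∎

**Proof of Corollary 2.7.** (a) Take $r=\lceil\delta^3n\rceil$ with $\delta^3<\gamma$. For large $n$ we have $At\le r\le p$ and $t^3\le r$. Theorem 2.4(a) provides $\Sigma\in\mathcal S$ of rank at most $r$ with $\mathcal R_\Sigma(\hat\beta)\ge c\tau^2$. By Lemma 2.1, $\mathcal R^*_\Sigma\le C(1+\rho)\sigma^2r/n$. This is at most $c\tau^2/2$ for small $\delta$ and large $n$.

(b) Apply Theorem 2.6(b) with $\bar\mu=\mu$, and use $t^*\le\lceil(n\rho)^{1/3}\rceil$. ∎

## Appendix B: Proofs of Section 3

**Proof of Theorem 3.1.** Let $\tilde X=(X,\sqrt{n\lambda}\,I_n)$ have rows $a_i$, and put $\theta=(\beta,u/\sqrt{n\lambda})$, so that $y=\tilde X\theta$. Let $P$ be the projector onto the row space of $\tilde X$. We write $[\,\cdot\,]$ for the upper left $p\times p$ block of a matrix. The first $p$ coordinates of $P\theta$ are $\hat\beta_R(\lambda)$, and
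$$[I-P]=\lambda(\hat\Sigma+\lambda I)^{-1}.$$

For a random index $i$ drawn as in the algorithm, let $\Pi=a_ia_i^\top/\|a_i\|^2$. Since $\sum_i\|a_i\|^2=n\lambda\kappa$ and $\tilde X\tilde X^\top\succeq n\lambda I$,
$$H:=\mathbb E\Pi=\frac{\tilde X^\top\tilde X}{n\lambda\kappa}\qquad\text{satisfies}\qquad P/\kappa\preceq H\preceq P .$$
Let $\theta_k=(b_k,\sqrt{n\lambda}\,\alpha)$ be the state after $k$ steps, and put $\eta_k=P\theta-\theta_k$. Then $\eta_{k+1}=(I-\Pi_k)\eta_k$, where the $\Pi_k$ are independent copies of $\Pi$.

(a) Let $\lambda=\lambda^*$. Then $\mathbb E\theta\theta^\top=\vartheta I$, and
$$V_k:=\vartheta^{-1}\mathbb E\eta_k\eta_k^\top=\mathcal T^k(P),\qquad\mathcal T(V)=\mathbb E(I-\Pi)V(I-\Pi).$$
The linear map $\mathcal T$ preserves the Loewner order, and $\mathcal T(P)=P-H\preceq(1-1/\kappa)P$. Hence $V_{k+1}\preceq(1-1/\kappa)V_k$.

The average $\bar\eta_k=m^{-1}\sum_{j<m}\eta_{k+j}$ equals $\Gamma_k\eta_k$. Here $\Gamma_k$ is a random matrix that is independent of $\eta_k$ and whose law does not depend on $k$. So $\bar V_k:=\vartheta^{-1}\mathbb E\bar\eta_k\bar\eta_k^\top$ also satisfies $\bar V_{k+1}\preceq(1-1/\kappa)\bar V_k$.

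The vector $(I-P)\theta$ is uncorrelated with $P\theta$, and hence with $\eta_k$ and $\bar\eta_k$. Therefore
$$\mathrm R^*_\Sigma=\vartheta\operatorname{tr}(\Sigma[I-P]),\qquad\mathrm R_\Sigma(\bar b_k)-\mathrm R^*_\Sigma=\vartheta\operatorname{tr}(\Sigma[\bar V_k]),$$
and likewise for $b_k$ with $V_k$. This proves (a).

(b) Suppose first that $\lambda=\lambda^*$. Write $\eta_{j+1}=(I-H)\eta_j-\xi_j$, where the $\xi_j=(\Pi_j-H)\eta_j$ are martingale differences. Since $V_j\preceq I$,
$$\mathbb E\xi_j\xi_j^\top\preceq\vartheta\,\mathbb E\Pi V_j\Pi\preceq\vartheta H .$$
With $Q_l=\sum_{i<l}(I-H)^i$ we have
$$m\bar\eta_0=Q_m\eta_0-\sum_{j=0}^{m-2}Q_{m-1-j}\,\xi_j,$$
and the summands are uncorrelated. On an eigenspace of $H$ with eigenvalue $x>0$, the matrix $Q_l$ acts as a number in $[0,l\wedge x^{-1}]$. Thus $Q_mPQ_m\preceq mH^\dagger$ and $Q_lHQ_l\preceq H^\dagger$, which gives $\bar V_0\preceq2H^\dagger/m$. Moreover,
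$$[H^\dagger]=n\lambda\kappa\,X^\top(XX^\top+n\lambda I)^{-2}X=\kappa\lambda\,\hat\Sigma(\hat\Sigma+\lambda I)^{-2}\preceq\kappa[I-P].$$
Hence $[\bar V_k]\preceq2e^{-k/\kappa}[I-P]$, which is the claim for $\lambda=\lambda^*$.

For general $\lambda$, we have $\mathbb E\theta\theta^\top\preceq(1\vee\lambda^*/\lambda)\vartheta I$. The error $\bar b_k-\beta$ is a linear function of $\theta$, with coefficients independent of $\theta$. The calculation above therefore gives
$$\mathrm R_\Sigma(\bar b_k)\le(1\vee\lambda^*/\lambda)(1+2e^{-k/\kappa})\,\vartheta\lambda\operatorname{tr}\{\Sigma(\hat\Sigma+\lambda I)^{-1}\}.$$
Finally, $\lambda(\hat\Sigma+\lambda I)^{-1}\preceq(1\vee\lambda/\lambda^*)\,\lambda^*(\hat\Sigma+\lambda^*I)^{-1}$. ∎

## Appendix C: Further technical results

We use the following standard facts about a matrix $Z$ with $n$ rows and independent standard normal entries (Gordon, 1988; Davidson and Szarek, 2001). Let $D$ be a fixed matrix, let $T$ be a nonempty compact subset of the unit sphere, and let $\xi$ be a standard normal vector. For $x>0$, each of the inequalities
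$$\|ZD\|_2\le(\sqrt n+x)\|D\|_2+\|D\|_F,\qquad\min_{w\in T}\|Zw\|\ge\sqrt{n/2}-\mathbb E\max_{w\in T}\xi^\top w-x\tag{14}$$
holds with probability at least $1-e^{-x^2/2}$.

**Lemma C.1.** *Let $k\ge0$ and $0<\lambda<\Lambda$. There are polynomials $h_{k,\Lambda}$ and $\chi_k$ of degree at most $k$, equal to one at zero, such that*
$$h_{k,\Lambda}(x)^2\le1\wedge\frac{\Lambda}{(2k+1)^2x}\ \text{ on }(0,\Lambda],\qquad|\chi_k(x)|\le2e^{-2k\sqrt{\lambda/\Lambda}}\ \text{ on }[\lambda,\Lambda].$$

**Proof.** Define
$$h_{k,\Lambda}(\Lambda\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$
For $\chi_k$, take the Chebyshev polynomial of $[\lambda,\Lambda]$ normalized at zero. On that interval it is bounded by $2\{(1-a)/(1+a)\}^k\le2e^{-2ka}$, where $a=\sqrt{\lambda/\Lambda}$. ∎

**Lemma C.2.** *Let $G$ be a $d\times(d+1)$ standard Gaussian matrix with unit null vector $e_0$. Suppose that a randomized procedure makes at most $m<d$ adaptive products with $G$ or $G^\top$ and returns $z$ with $\|z\|\le1$. Then*
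$$\mathbb E(z^\top e_0)^2\le\frac{m+1}{d-m}.$$

**Proof.** Condition on the seed. After each product $Gv$, reveal $G^\top(Gv)$ as well. At the end, submit $z$ as one more query to $G$.

Consider the moment before a query to $G$. Let $V$ and $W$ be the spans of the vectors to which $G$ and $G^\top$, respectively, have been applied so far. Then $GV\subseteq W$ and $\dim W\le m$. The history consists of adaptively chosen linear measurements of $G$, which reveal exactly $GP_V$ and $P_WG$. By successive Gaussian conditioning, and since $P_W^\perp GP_V=0$, the conditional law of $G$ is that of
$$P_WG+P_W^\perp\tilde GP_V^\perp,$$
where $\tilde G$ is an independent standard Gaussian matrix.

The subspaces $K=\ker(P_WG)$ and $T=P_V^\perp K$ are determined by the history. We have $\dim K\ge d+1-m$. Also $K\cap V\subseteq\ker G$, which is almost surely a line. Hence $\dim T\ge d-m$. Furthermore,
$$P_V^\perp\ker G=T\cap\ker(P_W^\perp\tilde G).$$
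This space has dimension at most one, and its conditional law is invariant under the orthogonal group of $T$. The conditional expectation of its projector is therefore at most $P_T/\dim T$.

If the query enlarges $V$ by a unit vector $v\perp V$, then $\|P_Ve_0\|^2$ increases by $(v^\top P_V^\perp e_0)^2$. By the above, the conditional mean of this increase is at most $1/(d-m)$. There are at most $m+1$ queries to $G$, and the final $V$ contains $z$. ∎

**Lemma C.3.** *Let $d\ge1000$ and $L=800d^2$, and let $\nu_1<\dots<\nu_d$ be the positive eigenvalues of $50d\,G^\top G$, with $G$ as in Lemma C.2. Let $f_j(\cdot\mid\nu_{-j})$ be the conditional density of $\nu_j$ given the other eigenvalues. Then the event*
$$\mathcal E=\big\{j\le\nu_j\le L\ \text{ and }\ f_j(\nu_j\mid\nu_{-j})\le4j^2\ \text{ for all }j\big\}$$
*has probability at least $29/30$.*

**Proof.** The matrix $GG^\top$ is Wishart of dimension $d$ with $d+1$ degrees of freedom. So on the cone $0<\nu_1<\dots<\nu_d$, the joint density is (Muirhead, 1982, Corollary 3.2.19)
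$$f(\nu)\propto\exp\Big(-\frac{1}{100d}\sum_j\nu_j\Big)\prod_{i<j}(\nu_j-\nu_i).$$
Shifting all coordinates shows that $\mathbb P(\nu_1>a)=e^{-a/100}$ for $a\ge0$.

Let $D_j=\sum_{l>j}(\nu_l-\nu_j)^{-1}$. Adding $a>0$ to $\nu_{j+1},\dots,\nu_d$ maps the cone into itself and preserves Lebesgue measure. It multiplies $f$ by at least $e^{-a/100}(1+aD_j)$. Integration gives $1+a\,\mathbb ED_j\le e^{a/100}$, and letting $a\downarrow0$ yields $\mathbb ED_j\le1/100$.

By (14), $\mathbb P(\nu_d>L)=\mathbb P(\|G\|_2>4\sqrt d)\le e^{-d/2}$. Hence the conditions
$$\nu_1\ge1,\qquad\nu_d\le L,\qquad D_j\le j^2\ \text{ for all }j$$
hold except on an event of probability at most $0.01+\pi^2/600+e^{-d/2}<1/30$. We show that they imply $\mathcal E$.

First, $(j-1)/(\nu_j-\nu_1)\le D_1\le1$ for $j\ge2$, so $\nu_j\ge j$ for all $j$. Second, for $0\le a<1/(D_j+1)$, adding $a$ to $\nu_j$ alone preserves the ordering, and
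$$\frac{f_j(\nu_j+a\mid\nu_{-j})}{f_j(\nu_j\mid\nu_{-j})}\ge e^{-a}\prod_{l>j}\Big(1-\frac{a}{\nu_l-\nu_j}\Big)\ge1-a(D_j+1).$$
Integrating over $a$ gives $f_j(\nu_j\mid\nu_{-j})\le2(D_j+1)\le4j^2$. ∎

**Lemma C.4.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S$.*

*(a) With probability at least $1-e^{-n/32}$, $\ \Sigma\preceq64(1+\rho)(\hat\Sigma+\lambda^*I)$.*

*(b) For each $k\ge1$, with probability at least $1-e^{-n/2}$, $\ s_k\le8\mu_k+2\rho\lambda^*$.*

**Proof.** Write $X=Z\Sigma^{1/2}$ and recall that $p/n=\rho\lambda^*$.

(a) Let $T=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \|v\|^2\le n/(64p)\}$. If $T$ is nonempty, then $\mathbb E\max_{w\in T}\xi^\top w\le\sqrt n/8$. By (14) with $x=\sqrt n/4$, we have $\|Zw\|\ge\sqrt n/4$ for all $w\in T$, with the stated probability. On this event, every $v$ with $\|v\|_\Sigma=1$ satisfies $v^\top\hat\Sigma v\ge1/16$ or $\|v\|^2>n/(64p)$. Hence $\Sigma\preceq16\hat\Sigma+64(p/n)I$.

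(b) Let $D$ be $\Sigma^{1/2}$ with its $k-1$ largest eigenvalues replaced by zero. By the Courant–Fischer theorem and (14) with $x=\sqrt n$,
$$s_k\le\|ZD\|_2^2/n\le\big(2\sqrt{\mu_k}+\sqrt{p/n}\big)^2\le8\mu_k+2p/n.\qquad∎$$
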